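# Distributed Substructures in Linear Dimension: One Bilinear Composition Keeps All Trees of Size n Nearly Orthonormal

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed convolution kernels build the vector of a tree by applying one bilinear function at every node. They assume that different trees receive nearly orthonormal vectors. For the shuffled circular convolution with Gaussian symbols, this requires a dimension exponential in the size of the trees. We construct a bilinear function, computable in linear time, for which dimension $O(\varepsilon^{-2}n\log 2k)$ suffices. All ordered binary trees with at most $n$ leaves over $k$ symbols, with any repetitions, simultaneously receive unit vectors whose pairwise dot products are at most $\varepsilon$ in absolute value. This matches the bound for independent random vectors and is optimal up to a factor $\log(1/\varepsilon)$. Symbols may also carry word vectors compared by a shift-invariant kernel, provided that every mismatch is damped by a fixed factor. Consequently, one random draw approximates all convolution kernels on all inputs whose substructures have size at most $n$, with an error relative to the $\ell_1$ norms of the substructure weights.

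## 1. Introduction

Sentences, formulas and programs are built recursively, and their parts can be nested without limit. Linear learning machines read vectors of a fixed size. Connecting the two requires an operation that turns the vectors of two parts into a vector of the same size for the whole (Hinton, 1990).

Three families of representations are relevant here: (1) *tensor products* (Smolensky, 1990), (2) *independent random vectors* and (3) *compressed products* (Plate, 1995; Kanerva, 2009). The first family is compositional and exact, but its dimension grows exponentially. The second makes $N$ structures nearly orthonormal in dimension $O(\log N)$, which is linear in the size of the trees. However, the vector of a tree is then unrelated to the vectors of its parts. The third uses one bilinear function on a fixed space and hopes to obtain the advantages of both.

Zanzotto and Dell'Arciprete (2012, n.d.) based a learning method on this hope. Bilinearity lets a dynamic program add up the vectors of exponentially many substructures. If these vectors are nearly orthonormal, dot products of the sums approximate a convolution kernel (Haussler, 1999). The authors postulated an ideal composition function with this property and proposed the shuffled circular convolution as a realization. They studied experimentally how many compositions it supports in a given dimension. They also asked how to encode the similarity of words together with structure.

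The underlying question is how much dimension compositionality costs. Existing guarantees do not settle it. Raviv (2024) matches independent vectors with a product that is commutative and associative, and so does not distinguish trees. The bounds of Clarkson, Ubaru, and Yang (2023) for sums of products are exponential in the number of factors. The sketches of Ahle et al. (2020) have polynomial dimension, but they use a different random function at each node of a fixed tree.

We show that, compared with independent random vectors, compositionality costs only a constant factor.

- **All trees at once** (Theorem 1). In dimension $O(\varepsilon^{-2}n\log 2k)$, one bilinear function makes all trees with at most $n$ leaves over $k$ symbols nearly orthonormal. More generally, the dimension is proportional to the description length of the trees.
- **Prescribed trees** (Theorem 2). For $N$ given trees with at most $n$ leaves and height at most $h$, dimension $O(\varepsilon^{-2}\log(2n)\log(2nN)+h/\varepsilon)$ suffices.
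- **Structure with meaning.** Both theorems allow a shift-invariant kernel between words, damped by a fixed factor $\rho<1$ at each mismatch.

Two ideas give the proof. First, the coordinates are arranged in a cycle of layers, and each layer of a composite reads the next layer of its parts. The randomness can then be revealed one layer at a time, although the same function is used at every node. Second, the entries are rotations of three-dimensional space. If two trees happen to be close in a layer, further compositions tend to push them apart, so such accidents do not accumulate.

Section 2 presents the construction and the proofs. Section 3 applies them to convolution kernels, and Section 4 gives the computational costs. Section 5 discusses related work and what remains open.

## 2. The Method: Layered Composition

Section 2.1 defines the target and shows the limits of the known approaches. Section 2.2 introduces the new function and proves the two theorems. Throughout, $C$ denotes an absolute constant that may change from line to line.

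### 2.1 Preliminaries

#### 2.1.1 Terms and Their Similarity

Let $\Sigma$ be a countable set of symbols. A *term* is a symbol or an ordered pair $[s,t]$ of terms. Its *size* is its number of symbol occurrences. Symbols have height $0$.

**Definition 1** *A length is a function $\ell\ge1$ on terms such that $\ell([s,t])\ge\ell(s)+\ell(t)$ and $\sum_t e^{-\ell(t)}\le1$.*

A term of length at most $L$ has size and height at most $L$. Given positive weights with $\sum_a w_a\le 1$, summing $\ln(4/w_a)$ over the symbol occurrences defines a length, because the Catalan numbers satisfy $\sum_{n\ge1}\mathrm{Cat}_{n-1}4^{-n}=1/2$. With $k$ symbols we may therefore give every term of size $n$ the length $n\ln(4k)$.

**Definition 2** *Let $(z_a)_{a\in\Sigma}$ be a random family of complex numbers of modulus one such that $\kappa_0(a,b)=\mathbb E\,\bar z_az_b$ is real. Let $0\le\rho<1$ and $\gamma=1-\rho$. The term kernel is defined by*

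$$\kappa(a,a)=1,\qquad \kappa(a,b)=\rho\,\kappa_0(a,b)\quad(a\ne b),$$

$$\kappa([s',s''],[t',t''])=\kappa(s',t')\,\kappa(s'',t''),$$

*and it is zero between a symbol and a composite term.*

For $\rho=0$, this is Kronecker's delta on terms. If the symbols carry word vectors, Bochner's theorem allows $\kappa_0$ to be any real continuous shift-invariant positive definite kernel with unit diagonal (Rahimi & Recht, 2007). The Gaussian kernel is an example.

#### 2.1.2 Convolution Kernels as Sums over Terms

In Haussler's setting, an object $x$ is either a symbol with a weight $\omega_x$, or it has a finite set $R(x)$ of decompositions into $M\ge1$ parts. We assume that this recursion terminates. Fix a symbol $\#$ and extend brackets bilinearly. Put $\phi(x)=\omega_x x$ for symbols, and otherwise

$$\phi(x)=\sum_{(x_1,\dots,x_M)\in R(x)}[\phi_1(x_1),[\phi_2(x_2),\dots[\phi_M(x_M),\#]\dots]],\tag{1}$$

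where the $\phi_i$ are defined in the same way. Write $\phi(x)=\sum_t\omega_t(x)\,t$. The terms in this sum are the *substructures* of $x$, and the convolution kernel is

$$K(x,y)=\sum_{s,t}\omega_s(x)\,\omega_t(y)\,\kappa(s,t).\tag{2}$$

For composite objects, (2) equals the sum of $\prod_iK_i(x_i,y_i)$ over pairs of decompositions with equally many parts. This follows from the multiplicativity of $\kappa$. Lists of different lengths contribute zero, because $\#$ meets a composite term.

Symbol vectors $\upsilon(a)$ and a bilinear function $\odot$ define the *distributed substructures*

$$\Upsilon(a)=\upsilon(a),\qquad \Upsilon([s,t])=\Upsilon(s)\odot\Upsilon(t).$$

Evaluating (1) with $\upsilon$ and $\odot$ yields $D(x)=\sum_t\omega_t(x)\Upsilon(t)$. We therefore want $\langle\Upsilon(s),\Upsilon(t)\rangle\approx\kappa(s,t)$ for all terms at once.

#### 2.1.3 Two Limits

The first limit applies to any assignment of vectors, compositional or not. Alon (2009) proved that $N$ unit vectors in $\mathbb R^d$ with pairwise dot products in $[-\varepsilon,\varepsilon]$, where $N^{-1/2}\le\varepsilon<1/2$, require $d=\Omega\big(\ln N/(\varepsilon^2\ln(1/\varepsilon))\big)$. There are at least $(2k)^n/4$ terms of size $n$ over $k$ symbols. Hence, for $n\ge3$ and $\varepsilon$ in this range,

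$$d=\Omega\!\left(\frac{n\ln 2k}{\varepsilon^2\ln(1/\varepsilon)}\right).\tag{3}$$

The second limit shows how far the original proposal is from (3).

**Proposition 1** *Compose by the shuffled circular convolution $\Phi_1\mathbf u*\Phi_2\mathbf v$, with any permutation matrices $\Phi_1,\Phi_2$. Draw $k$ symbol vectors independently from $\mathcal N(0,\mathbb I_d/d)$. With probability at least $1-0.96^k$, for every $n$ some term of size $n$ has squared norm at least $4^n/d$.*

**Proof:** The coordinate sum of a composite is the product of the coordinate sums of its parts. The coordinate sums of the symbols are independent standard Gaussians. With the stated probability, one of them has absolute value at least $2$. A term made of $n$ copies of that symbol has coordinate sum at least $2^n$ in absolute value. The Cauchy–Schwarz inequality completes the proof. □

### 2.2 From Layers to Near-Orthonormality

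#### 2.2.1 The Composition Function

Fix an even number $m$ of *layers* and a *width* $q\ge2$. A vector is an array $X=(X_{j,i})$ of complex $3\times3$ matrices, with $j\in\mathbb Z_m$ and $1\le i\le q$. Write $\tau=\frac13\operatorname{tr}$ and set

$$\langle X,Y\rangle=\frac1{mq}\sum_{j,i}\operatorname{Re}\tau(X_{j,i}^*Y_{j,i}).$$

This is a real Euclidean space of dimension $d=18mq$.

**Definition 3** *Fix $R_0\in SO(3)$ with $\tau(R_0)=\sqrt\rho$. Draw the following independently:*

- *a uniform permutation $\pi_j$ of $\{1,\dots,q\}$ for each layer;*
- *Haar-distributed rotations $B_{j,i}$ and $A_{j,i,a}$ in $SO(3)$;*
- *a copy $(z_{j,i,a})_{a\in\Sigma}$ of $(z_a)$ for each $(j,i)$.*

*The layered composition and the symbol vectors are*

$$(X\odot Y)_{j,i}=X_{j+1,i}\;B_{j,i}\;Y_{j+1,\pi_j(i)},\qquad \upsilon(a)_{j,i}=z_{j,i,a}\,A_{j,i,a}R_0A_{j,i,a}^T .$$

The function $\odot$ is bilinear and takes $O(d)$ arithmetic operations. Every entry of $\Upsilon(t)$ is a phase times a rotation $U(t)_{j,i}$, and these rotations obey the same recursion. Hence $\|\Upsilon(t)\|=1$ for every term. Moreover, multiplication by $\Upsilon(t)$ on either side is a linear isometry. A composite and one of its parts therefore determine the other part exactly.

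#### 2.2.2 Pairs of Terms

Fix a finite set $\mathcal S$ of terms that is closed under taking subterms and has height at most $m/2$. Fix a function $\ell\ge0$ with $\sum_{t\in\mathcal S}e^{-\ell(t)}\le1$.

A *pair* is $p=(s,t)$ with $s\ne t$ in $\mathcal S$. Put $\ell(p)=\ell(s)+\ell(t)$, so that $\sum_pe^{-\ell(p)}\le1$. The *overlap* and the *gap* of $p$ in layer $j$ are

$$c_j(p)=\frac1q\sum_i\tau\big(\Upsilon(s)_{j,i}^*\Upsilon(t)_{j,i}\big),\qquad g_j(p)=1-\frac1q\sum_i\tau\big(U(s)_{j,i}^TU(t)_{j,i}\big).$$

A rotation has $-\frac13\le\tau\le1$, and so $|\tau|\le(1+\tau)/2$. It follows that

$$0\le g_j\le\tfrac43,\qquad |c_j|\le1-g_j/2.\tag{4}$$

If $s=[s',s'']$ and $t=[t',t'']$, cyclicity of the trace gives

$$c_j(p)=\frac1q\sum_i\tau\big(P_i\,B_{j,i}\,Q_{\pi_j(i)}\,B_{j,i}^T\big),\tag{5}$$

where $P_i=\Upsilon(s')_{j+1,i}^*\Upsilon(t')_{j+1,i}$ and $Q_i=\Upsilon(t'')_{j+1,i}\Upsilon(s'')_{j+1,i}^*$. The same formula with $U$ in place of $\Upsilon$ gives $1-g_j(p)$.

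There are three kinds of pairs.

- A pair is *terminal* if at least one member is a symbol.
- It is *unary* if both members are composite and exactly one of $(s',t')$, $(s'',t'')$ has distinct members. By (5), its overlaps and gaps are those of that child pair, shifted by one layer. The value of $\kappa$ is unchanged.
- Otherwise it is *binary*, with children $p'=(s',t')$ and $p''=(s'',t'')$.

Decompose $p$ recursively, replacing each unary pair by its child. The result is a binary tree, the *skeleton* of $p$. Its internal nodes are binary pairs and its leaves are terminal pairs. If it has $\mu(p)$ leaves, then $|\kappa(p)|\le\rho^{\mu(p)}$.

Let $\zeta_j$ collect all random choices with layer index $j$, and let $\mathbb E_j$ integrate over $\zeta_j$ alone. Layer $j$ of $\Upsilon(t)$ depends only on $\zeta_j,\dots,\zeta_{j+h}$, where $h$ is the height of $t$. In particular, $P_i$ and $Q_i$ in (5) do not depend on $\zeta_j$.

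**Lemma 1** *For each $j\in\mathbb Z_m$, let $Z_j$ be a real function of $\zeta_j,\dots,\zeta_{j+m/2}$ with $\mathbb E_je^{Z_j}\le1$. Then $\mathbb P(\sum_jZ_j>2u)\le e^{-u}$.*

**Proof:** For $1\le j<j'\le m/2$, the variable $Z_{j'}$ does not depend on $\zeta_j$. Integrating over $\zeta_1,\zeta_2,\dots$ in this order gives $\mathbb E\exp(\sum_{j=1}^{m/2}Z_j)\le1$. The same holds for the other half of the cycle. By Cauchy–Schwarz, $\mathbb E\exp(\frac12\sum_jZ_j)\le1$. Now apply Markov's inequality. □

#### 2.2.3 The Behavior of One Layer

For a terminal or binary pair, write $N_j=c_j-\mathbb E_jc_j$ and $\bar g=\mathbb E_jg_j$. For a binary pair, also write $g'=g_{j+1}(p')$ and $g''=g_{j+1}(p'')$.

**Lemma 2** *Let $p$ be terminal, or binary with $g',g''>0$.*

*(a) If $p$ is terminal, then $\mathbb E_jc_j=\kappa(p)$ and $\bar g\ge\gamma$. If $p$ is binary, then*

$$\mathbb E_jc_j=c_{j+1}(p')\,c_{j+1}(p''),\qquad \bar g=g'+g''-g'g''\ge(g'+g'')/3 .$$

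*(b) If $V$ is $\operatorname{Re}N_j$, $\operatorname{Im}N_j$ or $g_j-\bar g$, then $\mathbb E_je^{\lambda V}\le e^{3\lambda^2/q}$ for all real $\lambda$.*

*(c) $\mathbb E_j(\bar g/g_j)^{3/4}\le10$.*

*(d) There is an absolute constant $q_0$ such that $\mathbb E_j(\bar g/g_j)^{1/2}\le1.1$ whenever $p$ is binary and $q\ge q_0$.*

**Proof:** We treat binary pairs first.

(a) By Schur's lemma, $\mathbb E\,BQB^T=\tau(Q)I$ for a Haar rotation $B$. Averaging (5) over the rotations and then over $\pi_j$ gives both identities. The inequality follows from

$$x+y-xy\ge(x+y)/3\qquad\text{for }0\le x,y\le\tfrac43.\tag{6}$$

(b) Up to sign and centering, $V$ is an average of $q$ variables in $[-1,1]$ that are independent given $\pi_j$. Hoeffding's lemma contributes a factor $e^{\lambda^2/(2q)}$. The conditional mean changes by at most $4/q$ when two values of $\pi_j$ are exchanged. So, revealing $\pi_j$ one value at a time, each martingale increment has conditional range at most $4/q$ (Maurey, 1979). This contributes a factor $e^{2\lambda^2/q}$.

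(c) Let $P,Q$ be rotations, represented by unit quaternions $(\alpha,\mathbf v)$ and $(\alpha',\mathbf v')$. A rotation whose quaternion has real part $\alpha$ satisfies $1-\tau=\frac43(1-\alpha^2)$. Therefore

$$f:=1-\tau(PBQB^T)=\tfrac43\Big(1-\big(\alpha\alpha'-|\mathbf v||\mathbf v'|\,\xi\big)^2\Big).\tag{7}$$

Here $\xi$ is a coordinate of a uniform point on the two-sphere, so it is uniform on $[-1,1]$.

As a function of $\xi$, $f$ is nonnegative and concave. Unless $f$ vanishes identically, concavity gives $\mathbb P(f\le y\max f)\le y$ for $0\le y\le1$. Consequently

$$\mathbb E(\mathbb Ef/f)^{3/4}\le\int_0^1y^{-3/4}\,dy=4 .$$

Now take $P_i,Q_i$ to be the rotation parts in (5), and put $x_i=1-\tau(P_i)$ and $y_i=1-\tau(Q_i)$. Their averages are $g'$ and $g''$. Given $\pi=\pi_j$, the gap $g_j$ is the average of independent variables $f_i$ of the form (7). By (6), its conditional mean is

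$$g_\pi=\frac1q\sum_i\big(x_i+y_{\pi(i)}-x_iy_{\pi(i)}\big)\ge\frac{g'+g''}3\ge\frac{\bar g}3 .$$

The ratio $g_j/g_\pi$ is a convex combination of the ratios $f_i/\mathbb Ef_i$ with $\mathbb Ef_i>0$. Jensen's inequality gives $\mathbb E[(g_\pi/g_j)^{3/4}\mid\pi]\le4$. Since $4\cdot3^{3/4}<10$, (c) follows.

(d) In (7), the distance of $f$ from its value at $\xi=0$ is at most $\frac83|\mathbf v||\mathbf v'|$. Hence $\operatorname{Var}(f_i\mid\pi)\le4x_iy_{\pi(i)}$, and $\mathbb E\operatorname{Var}(g_j\mid\pi)\le4g'g''/q$.

The variance of the permutation statistic $g_\pi$ is the product of the empirical variances of $(x_i)$ and $(y_i)$, divided by $q-1$. This is at most $\frac{16}9g'g''/(q-1)\le4g'g''/q$. Altogether,

$$\operatorname{Var}g_j\le8g'g''/q\le18\,\bar g^2/q .$$

Thus $g_j<0.9\,\bar g$ has probability at most $1800/q$. By Hölder's inequality and (c),

$$\mathbb E_j(\bar g/g_j)^{1/2}\le0.9^{-1/2}+10^{2/3}(1800/q)^{1/3},$$

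which is below $1.1$ for large $q$.

It remains to treat terminal pairs. For two symbols $a\ne b$, the summands of $c_j$ are independent with mean $\rho\kappa_0(a,b)$. The summands of $g_j$ are independent too, and $\bar g=\gamma$. This gives (a) and (b). Condition on the rotations of $a$. Then $g_j$ has the form analyzed above, with $x_i=y_i=1-\sqrt\rho$, and (c) follows.

For a symbol and a composite term, condition on everything except the $B_{j,i}$. The matrices $U(s)_{j,i}^TU(t)_{j,i}$ are then independent Haar rotations. Hence $c_j$ has conditional mean $0$, $g_j$ has conditional mean $1$, and (b) holds. A Haar rotation has an angle $\varphi\in[0,\pi]$ with density $(1-\cos\varphi)/\pi$, and $1-\tau=\frac23(1-\cos\varphi)$. So $\mathbb E(1-\tau)^{-1}=3/2$, and Jensen's inequality gives (c). □

By (c) and induction on pairs, all gaps are almost surely positive. From now on we assume $q\ge q_0$.

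#### 2.2.4 Weak Layers Do Not Accumulate

Put $g_*=\gamma/10$, and call layer $j$ *weak* for $p$ if $g_j(p)\le g_*$. We cannot assume that the weak layers of two child pairs are in different places. For example, the children of $([s,t],[t,s])$ have identical gaps. What helps is that two small gaps approximately add, by Lemma 2(a). We measure this effect with

$$W(g)=\begin{cases}\sqrt{g_*/g}&\text{if }g\le g_*,\\0&\text{otherwise.}\end{cases}$$

Let $\beta=5\exp(-qg_*^2/90000)$, so that $\beta\le C/(\gamma^2q)$.

**Lemma 3** *If $p$ is terminal, then $\mathbb E_jW(g_j)\le\beta$. If $p$ is binary and $0<\sigma\le1$, then*

$$\ln\big(1+\sigma\,\mathbb E_jW(g_j)\big)\le\beta\sigma+\tfrac12\ln\big(1+0.8\sigma W(g')\big)+\tfrac12\ln\big(1+0.8\sigma W(g'')\big).$$

**Proof:** There are three cases.

**Case 1:** $\bar g\ge1.02g_*$. This includes all terminal pairs. By Lemma 2(b), the layer is weak with probability at most $\exp(-q(0.02g_*)^2/12)$. By Hölder's inequality and Lemma 2(c), $\mathbb E_jW(g_j)$ is at most $10^{2/3}$ times the cube root of this probability. That is at most $\beta$.

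**Case 2:** $g',g''\le g_*$. Since $g_*\le0.1$, we have $\bar g\ge1.9\sqrt{g'g''}$. Lemma 2(d) gives

$$\mathbb E_jW(g_j)\le1.1\sqrt{g_*/\bar g}\le0.8\sqrt{W(g')W(g'')} .$$

The claim follows from $1+\sqrt{xy}\le\sqrt{(1+x)(1+y)}$.

**Case 3:** $\bar g<1.02g_*$ and, without loss of generality, $g'>g_*$. Then $g'\le3\bar g<1/2$, so

$$\bar g=g'+g''(1-g')\ge g_*+g''/2 .$$

It follows that $g''\le g_*/25$ and $W(g'')\ge5$. Lemma 2(d) gives $\mathbb E_jW(g_j)\le1.1$. The claim follows from $(1+1.1\sigma)^2\le1+4\sigma$. □

We now take a union bound over all pairs. Fix $\theta\in(0,1)$ and put $u_0=\ln(5/\theta)$. Write $r(v)$ for the depth of a node $v$ in a skeleton, with the root at depth $0$. Define

$$\Lambda=\max_p\sum_{v\in\text{skeleton}(p)}2^{-r(v)}\big(\ell(v)+r(v)+u_0\big),\qquad \eta^2=\frac1{\gamma^2q}+\frac\Lambda m .\tag{8}$$

For a sequence indexed by layers, put $\|N\|^2=\frac1m\sum_j|N_j|^2$.

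**Lemma 4** *With probability at least $1-\theta$, the following hold simultaneously.*

*(a) For every pair, the fraction of weak layers is at most $C\eta^2$.*

*(b) Every terminal or binary pair satisfies $\|N\|^2\le24\eta^2$ and $\big|\frac1m\sum_j\operatorname{Re}N_j\big|\le3\eta^2$.*

**Proof:** (a) Let

$$\Psi_p(\sigma)=\sum_j\ln\big(1+\sigma W(g_j(p))\big).$$

For each non-unary pair $v$ and each integer $r\ge0$, apply Lemma 1 with $\sigma=0.8^r$, $u=\ell(v)+r+u_0$ and

$$Z_j=\ln\frac{1+\sigma W(g_j(v))}{1+\sigma\,\mathbb E_jW(g_j(v))}.$$

The failure probabilities sum to at most $2e^{-u_0}$. Outside these failures, Lemma 3 gives

$$\Psi_v(0.8^r)\le2\big(\ell(v)+r+u_0\big)+0.8^r\beta m+\tfrac12\Psi_{v'}(0.8^{r+1})+\tfrac12\Psi_{v''}(0.8^{r+1}).$$

The last two summands are absent if $v$ is terminal. A unary step leaves $\Psi$ unchanged.

Iterate this inequality down the skeleton of $p$. There are at most $2^r$ nodes at depth $r$, so

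$$\Psi_p(1)\le2\Lambda+5\beta m .$$

Each weak layer contributes at least $\ln2$ to $\Psi_p(1)$. This proves (a).

(b) Lemma 2(b) gives $\mathbb E_j|N_j|^2\le12/q$. Also $|N_j|\le2$, and $e^y\le1+2y$ on $[0,1]$. Lemma 1 therefore applies to $Z_j=|N_j|^2/4-6/q$. It also applies to $Z_j=\pm\operatorname{Re}N_j-3/q$.

Take $u=\ell(p)+u_0$, which is at most $\Lambda$ for non-unary $p$. We obtain

$$\|N\|^2\le\frac{24}q+\frac{8\Lambda}m,\qquad\Big|\frac1m\sum_j\operatorname{Re}N_j\Big|\le\frac3q+\frac{2\Lambda}m .$$

These failure probabilities sum to at most $3e^{-u_0}$. The total is at most $5e^{-u_0}=\theta$. □

#### 2.2.5 From Overlaps to Dot Products

The remaining argument is deterministic. We work on the event of Lemma 4 and put $e_j(p)=c_j(p)-\kappa(p)$.

**Lemma 5** *Every pair satisfies $\|e(p)\|\le C\gamma^{-2}\eta$.*

**Proof:** Choose $\eta_1=C\eta$ so that $\eta_1^2$ bounds both $\|N\|^2$ and the fraction of weak layers. Put $E=160\gamma^{-2}\eta_1$. We prove by induction on the skeleton that

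$$\|e(p)\|\le\min\{(2\mu(p)-1)\eta_1,\;E\}.$$

**Basic step.** For a terminal pair, $e_j=N_j$.

**Induction step.** Let $p$ be binary, and write $\mu=\mu(p)$. Name its children so that $\mu(p')\ge\mu/2$. By Lemma 2(a),

$$e_j(p)=c_{j+1}(p'')\,e_{j+1}(p')+\kappa(p')\,e_{j+1}(p'')+N_j .$$

Both coefficients have modulus at most one. This gives the bound $(2\mu-1)\eta_1$, which is at most $E$ when $\mu\le80\gamma^{-2}$.

Suppose that $\mu>80\gamma^{-2}$. Then $|\kappa(p')|\le\rho^{\mu/2}\le2/(\gamma\mu)\le\gamma/40$. By (4), $|c_{j+1}(p'')|\le1-\gamma/20$ unless layer $j+1$ is weak for $p''$. On weak layers, the first summand has modulus at most $2$. Hence

$$\|e(p)\|\le\Big(1-\frac\gamma{20}\Big)E+2\eta_1+\frac\gamma{40}E+\eta_1\le E .\qquad\square$$

Averaging over the layers improves the error from order $\eta$ to order $\eta^2$.

**Lemma 6** *All $s,t\in\mathcal S$ satisfy $|\langle\Upsilon(s),\Upsilon(t)\rangle-\kappa(s,t)|\le C\gamma^{-5}\eta^2$.*

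**Proof:** The error is zero if $s=t$. For a pair $p$, it is $|\Delta(p)|$, where $\Delta(p)=\frac1m\sum_j\operatorname{Re}e_j(p)$. If $p$ is binary, then

$$e_j(p)=\kappa(p'')e_{j+1}(p')+\kappa(p')e_{j+1}(p'')+e_{j+1}(p')e_{j+1}(p'')+N_j .$$

Bound the average of the product by Cauchy–Schwarz and Lemma 5. Bound the average of $\operatorname{Re}N_j$ by Lemma 4(b). With $b=C\gamma^{-4}\eta^2$, this gives

$$|\Delta(p)|\le\rho^{\mu(p'')}|\Delta(p')|+\rho^{\mu(p')}|\Delta(p'')|+b .$$

Terminal pairs satisfy $|\Delta|\le b$. Iterating yields

$$|\Delta(p)|\le b\sum_{v\in\text{skeleton}(p)}\rho^{\mu-\mu(v)},$$

where $\mu=\mu(p)$ and $0^0=1$.

The nodes with $\mu(v)>\mu/2$ form a path along which $\mu(v)$ strictly decreases. They contribute at most $1/\gamma$ to the sum. There are fewer than $2\mu$ other nodes, and each contributes at most $\rho^{\mu/2}\le2/(\gamma\mu)$. The sum is therefore at most $5/\gamma$. □

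#### 2.2.6 The Main Theorems

Let $\varepsilon,\theta\in(0,1)$. Let $h$ bound the height of $\mathcal S$, and let $\Lambda^*\ge\max\{\Lambda,1\}$. For a large absolute constant $C_1$, take $q=\lceil C_1\gamma^{-7}/\varepsilon\rceil$. Take $m$ to be the least even integer that is at least $\max\{2h,\,C_1\gamma^{-5}\Lambda^*/\varepsilon\}$. Lemma 6 then gives error at most $\varepsilon$, in dimension

$$d\le C\gamma^{-12}\big(\varepsilon^{-2}\Lambda^*+\varepsilon^{-1}h\big).\tag{9}$$

It only remains to bound $\Lambda$.

**Theorem 1** *Let $\kappa$ be a term kernel as in Definition 2, let $\ell$ be a length, and let $L\ge1$. There is a choice of $m$ and $q$ with*

$$d\le C(1-\rho)^{-12}\,\varepsilon^{-2}\big(L+\ln(2L)\ln(1/\theta)\big)$$

*for which the layered composition has the following properties. Every term receives a unit vector. With probability at least $1-\theta$, all terms $s,t$ of length at most $L$ satisfy*

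$$|\langle\Upsilon(s),\Upsilon(t)\rangle-\kappa(s,t)|\le\varepsilon .\tag{10}$$

*In particular, for fixed $\rho$ and $\theta$, dimension $O(\varepsilon^{-2}n\ln2k)$ suffices for all terms of size at most $n$ over $k$ symbols.*

**Proof:** Take $\mathcal S=\{t:\ell(t)\le L\}$. This set is finite, is closed under subterms, and has height at most $L$.

By superadditivity, the nodes at depth $r$ of a skeleton have total length at most $2L$. Each has length at least $2$, so there are at most $\min\{2^r,L\}$ of them. Therefore

$$\Lambda\le\sum_{r\ge0}\Big(2L\,2^{-r}+rL\,2^{-r}+u_0\min\{1,L2^{-r}\}\Big)\le6L+u_0(\log_2L+3).$$

Substitute this in (9). □

For $\rho=0$, the lower bound (3) shows that the dependence on $n$ and $k$ cannot be improved, even if compositionality is abandoned.

**Theorem 2** *Let $\kappa$ be as in Definition 2. Fix $N$ terms of size at most $n$ and height at most $h$. There is a choice of $m$ and $q$, depending only on $N,n,h,\rho,\varepsilon,\theta$, with*

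$$d\le C(1-\rho)^{-12}\big(\varepsilon^{-2}\ln(2n)\ln(2nN/\theta)+\varepsilon^{-1}h\big),$$

*such that, with probability at least $1-\theta$, inequality (10) holds for all these terms and their subterms.*

**Proof:** Let $\mathcal S$ be the set of their subterms. It has at most $2nN$ elements, so we may take $\ell$ constantly equal to $\ln(2nN)$. A skeleton has at most $n$ leaves, and hence at most $\min\{2^r,n\}$ nodes at depth $r$. Thus

$$\Lambda\le\sum_{r\ge0}\min\{1,n2^{-r}\}\big(2\ln(2nN)+r+u_0\big)\le C\ln(2n)\ln(2nN/\theta).$$

Substitute this in (9). □

For fixed $N,\rho,\varepsilon,\theta$, prescribed trees of logarithmic height can therefore have $\exp(\Omega(\sqrt d))$ leaves.

## 3. Distributed Convolution Kernels with Layered Composition

### 3.1 All Kernels and All Inputs

The main theorem of Zanzotto and Dell'Arciprete (n.d.) assumes near-orthonormality and concerns one pair of inputs. We obtain the same error bound without that assumption, and uniformly.

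**Corollary 1** *On the event of Theorem 1,*

$$|\langle D(x),D(y)\rangle-K(x,y)|\le\varepsilon\,\|\omega(x)\|_1\,\|\omega(y)\|_1$$

*for every convolution kernel (2) over $\kappa$ and all objects $x,y$ whose substructures have length at most $L$.*

**Proof:** Expand $D(x)$ and $D(y)$ and apply (10) to each pair of terms. □

The kernel, its weights and its inputs may all be chosen after the composition has been drawn. This matters when the inputs come from a search over structures that uses the learned model.

### 3.2 Trees and Sequences

Consider the tree kernel of Collins and Duffy (2002). Identify each node with its label, and put $F(u)=0$ at the leaves. For a node $u$ with children $u_1,\dots,u_M$, put

$$F(u)=\sqrt\lambda\;\upsilon(u)\odot\big(G(u_1)\odot(\cdots\odot(G(u_M)\odot\upsilon(\#)))\big),$$

where $G(u)=\upsilon(u)+F(u)$. Then $D=\sum_uF(u)$. Distinct fragments give distinct terms, and a fragment with $n$ nodes gives a term of size at most $2n$.

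For the sequence kernel of Lodhi et al. (2002), put $F_1(i)=\lambda\upsilon(x_i)$ and

$$G_r(i)=F_r(i)+\lambda G_r(i+1),\qquad F_{r+1}(i)=\lambda\,\upsilon(x_i)\odot G_r(i+1),$$

with $G_r=0$ beyond the end of $x$. Then $F_r(i)$ sums the subsequences of length $r$ that start at position $i$, each weighted by $\lambda$ to the power of its span. For subsequences of length at most $n$, take $D=\sum_i\sum_{r\le n}F_r(i)$.

With $\rho=0$, Corollary 1 applies to the usual kernels. With $\rho>0$, it applies to versions in which similar labels also match.

### 3.3 Uncountable Sets of Labels

For the Gaussian kernel, both countability and damping can be removed at a polynomial cost.

**Corollary 2** *Let the labels range over a ball of radius $R$ in $\mathbb R^w$. There are label vectors and a bilinear composition in dimension $O\big(w\,(n/\varepsilon)^{14}\ln(2+Rn/\varepsilon)\big)$ with the following property. For all terms of size at most $n$, the dot product is within $\varepsilon$ of $\prod_i\exp(-\|a_i-b_i\|^2/2)$ if the terms have the same shape and leaves $a_i,b_i$. It is within $\varepsilon$ of zero if their shapes differ.*

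**Proof:** Put $\gamma=\varepsilon/(6n)$. Round the labels to a $\gamma$-net with at most $(1+2R/\gamma)^w$ points. Rounding and damping change each factor by at most $3\gamma$, and hence change the product by at most $\varepsilon/2$. Apply Theorem 1 to the net with accuracy $\varepsilon/2$. □

### 3.4 Keeping the Shuffled Circular Convolution

For Kronecker's delta, layering also repairs the original operation, at the cost of a logarithmic factor.

Take $m$ layers in $\mathbb R^q$ and average the dot product over the layers. Let the $\upsilon(a)_j$ be independent, uniformly random standard basis vectors. Define layer $j$ of a composite as $X_{j+1}*\Phi_jY_{j+1}$, with independent uniform permutation matrices $\Phi_j$.

**Proposition 2** *Let $m\ge2L$ be even and let $q\ge2$. With probability at least $1-\theta$, the terms of length at most $L$ receive unit vectors whose pairwise dot products lie between $0$ and*

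$$\frac{4\log_2(2L)}q+\frac{8L+2\log_2(2L)\ln(1/\theta)}m .$$

*For fixed $\theta$, dimension $O(\varepsilon^{-2}L\ln 2L)$ therefore suffices.*

**Proof:** Every layer of every term is a basis vector. The dot product of two terms is thus the fraction of layers in which they coincide. A unary step only shifts these layers.

Call a coincidence of a binary pair *inherited* if both child pairs coincide in the next layer. All other coincidences of binary or terminal pairs are *new*. Given all choices except $\zeta_j$, a new coincidence in layer $j$ has probability at most $1/(q-1)$.

Apply Lemma 1 to its indicator minus $4/q$. With probability at least $1-\theta$, every non-unary pair $p$ has at most $4m/q+2\ell(p)+2\ln(1/\theta)$ new coincidences.

Now descend the skeleton, always entering the child of smaller length. Every coincidence traces back to a new one on this path. Lengths at least halve at each step, so the path has at most $\log_2(2L)$ nodes and total length at most $4L$. Summing proves the claim. □

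## 4. Computational Complexity

The layered composition is specified by $O(d)$ numbers, with $O(d)$ more for each symbol. A sum or a composition costs $O(d)$ arithmetic operations. Table 1 gives the resulting costs for the guarantee of Corollary 1.

| Kernel | Dimension | Compositions | Encoding time |
|---|---|---|---|
| Trees with at most $n$ nodes | $O(n\ln2k)$ | $O(n)$ | $O(n^2\ln2k)$ |
| Subsequences of length at most $n$ in a string of length $T$ | $O(n\ln2k)$ | $O(nT)$ | $O(n^2T\ln2k)$ |

Table 1: Costs for $k$ symbols and fixed $\varepsilon$, $\theta$ and $\rho$.

Each example is encoded once. One pass of a linear learner then takes $O(d)$ time per example. The constants in our proofs are large and have not been optimized, and we report no experiments.

## 5. Discussion and Conclusions

One bilinear function can keep all trees of a given size nearly orthonormal in the same order of dimension as independent random vectors. For fixed accuracy and alphabet, the number of compositions that dimension $d$ can support for all trees at once is therefore $\Theta(d)$. The shuffled circular convolution with Gaussian symbols reliably supports only $O(\log d)$.

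A *first family* of related work studies vector symbolic architectures. Thomas, Dasgupta, and Rosing (2021) derive storage guarantees from near-orthogonality, which is the property that Theorem 1 supplies for nested terms. Lo (2026) analyzes recursive role binding in finite dimension using fresh role vectors. Pence, Yamada, and Singh (2026) generate contexts by hashing their symbolic descriptions. Vectors whose entries are unitary matrices were proposed by Yeung et al. (2024). Blockwise circular convolution of basis vectors is studied by Frady, Kleyko, and Sommer (2023). We know of no earlier linear bound for all trees under one bilinear function.

A *second family* consists of oblivious tensor sketches (Ahle et al., 2020). For fixed inputs, they give errors relative to Euclidean norms, which is a stronger kind of guarantee than Corollary 1. They do not provide one product that can be reused at every position of every tree.

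Our proof adapts two older ideas. Revealing shared randomness in triangular order is the standard analysis of convolution hashing (Mansour, Nisan, & Tiwari, 1990). Controlling a random process by a negative power of its distance from a bad set follows Eskin and Margulis (2004). Here that control must hold on every branching skeleton at once, which is the purpose of the potential $\Psi$.

Several questions remain open.

- The error in Corollary 1 is relative to $\ell_1$ norms. When the decay is weak, these can be exponentially larger than $\sqrt{K(x,x)}$. We do not prove a Euclidean error bound for tree or sequence kernels.
- For $\rho=0$, distinct terms within the length bound lie at distance at least $\sqrt{2-2\varepsilon}$. A moderately noisy vector thus determines its term, but we give no efficient decoder.
- A factor $\ln(1/\varepsilon)$ separates Theorem 1 from (3).
- We do not know the best dependence on height in Theorem 2. Some dependence is necessary when symbols act by isometries. In every fixed dimension, there are distinct positive words whose values on all pairs of unitary matrices are arbitrarily close (*Positive almost laws*, 2026).

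## References

Ahle, T. D., Kapralov, M., Knudsen, J. B. T., Pagh, R., Velingker, A., Woodruff, D. P., & Zandieh, A. (2020). Oblivious sketching of high-degree polynomial kernels. In *Proceedings of SODA*.

Alon, N. (2009). Perturbed identity matrices have high rank: Proof and applications. *Combinatorics, Probability and Computing*, *18*, 3–15.

Clarkson, K. L., Ubaru, S., & Yang, E. (2023). Capacity analysis of vector symbolic architectures. arXiv:2301.10352.

Collins, M., & Duffy, N. (2002). New ranking algorithms for parsing and tagging: Kernels over discrete structures, and the voted perceptron. In *Proceedings of ACL*.

Eskin, A., & Margulis, G. (2004). Recurrence properties of random walks on finite volume homogeneous manifolds. In *Random Walks and Geometry*. de Gruyter.

Frady, E. P., Kleyko, D., & Sommer, F. T. (2023). Variable binding for sparse distributed representations: Theory and applications. *IEEE Transactions on Neural Networks and Learning Systems*, *34*(5).

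Haussler, D. (1999). Convolution kernels on discrete structures. Tech. rep., University of California at Santa Cruz.

Hinton, G. E. (1990). Mapping part-whole hierarchies into connectionist networks. *Artificial Intelligence*, *46*, 47–75.

Kanerva, P. (2009). Hyperdimensional computing: An introduction to computing in distributed representation with high-dimensional random vectors. *Cognitive Computation*, *1*, 139–159.

Lo, K. I. (2026). The limits of binding in dual encoders. arXiv:2608.15971.

Lodhi, H., Saunders, C., Shawe-Taylor, J., Cristianini, N., & Watkins, C. (2002). Text classification using string kernels. *Journal of Machine Learning Research*, *2*, 419–444.

Mansour, Y., Nisan, N., & Tiwari, P. (1990). The computational complexity of universal hashing. In *Proceedings of STOC*.

Maurey, B. (1979). Construction de suites symétriques. *Comptes Rendus de l'Académie des Sciences de Paris*, *288*, 679–681.

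Pence, T., Yamada, D., & Singh, V. (2026). Recursive binding on a budget: Subspace carving in order-p tensor memories. arXiv:2606.11391.

Plate, T. A. (1995). Holographic reduced representations. *IEEE Transactions on Neural Networks*, *6*(3), 623–641.

*Positive almost laws in every fixed unitary dimension* (2026). arXiv:2612.28531.

Rahimi, A., & Recht, B. (2007). Random features for large-scale kernel machines. In *Proceedings of NIPS*.

Raviv, N. (2024). Linear codes for hyperdimensional computing. arXiv:2403.03278.

Smolensky, P. (1990). Tensor product variable binding and the representation of symbolic structures in connectionist systems. *Artificial Intelligence*, *46*, 159–216.

Thomas, A., Dasgupta, S., & Rosing, T. (2021). A theoretical perspective on hyperdimensional computing. *Journal of Artificial Intelligence Research*, *72*, 215–249.

Yeung, C., Zou, Z., Jeong, S., Huang, W., Bastian, N. D., & Imani, M. (2024). Generalized holographic reduced representations. arXiv:2405.09689.

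Zanzotto, F. M., & Dell'Arciprete, L. (2012). Distributed tree kernels. In *Proceedings of ICML*.

Zanzotto, F. M., & Dell'Arciprete, L. (n.d.). Distributed convolution kernels on countable sets. Manuscript.
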